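# Cyclic parameters and percolation in the HSS-like methods for high-contrast saddle-point problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

With its quasi-optimal parameters, the accelerated Hermitian and skew-Hermitian splitting (AHSS) iteration has an iteration bound that grows like $\sqrt\kappa$, where $\kappa$ is the condition number of the $(1,1)$-block. We show that in random media a cycle of parameters can make this dependence polylogarithmic. We take a zero $(2,2)$-block, damp the iteration by $1/2$, and set its second parameter to zero. An explicit cycle of $O(\gamma^2\log(2\gamma\kappa))$ steps then contracts the error by $2/3$, where $\gamma$ bounds the norm of a weighted least-squares projector.

For Darcy's equations on a periodic grid of side $N$ with independent, identically distributed resistances, we bound $\gamma$ by percolation theory. With high probability the cycle length is polynomial in $\log(N\kappa)$. The constant depends on the distribution only through two quantiles that enclose the percolation threshold $p_c$.

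For log-uniform resistances on grids whose side is a sufficiently large power of $\kappa$, a cycle has $(\log\kappa)^{O(1)}$ steps in two dimensions and $\kappa^{o(1)}$ steps in higher dimensions. On the same matrices, every stationary AHSS iteration needs $\kappa^{1/2-o(1)}$ steps per digit asymptotically. For a uniform driving field, the fixed parameter that minimizes the accumulated energy error is $\kappa^{p_c+o(1)}$.

KEY WORDS: saddle-point problem; Hermitian and skew-Hermitian splitting; cyclic iteration parameters; weighted projector; random medium; percolation

## 1. INTRODUCTION

This paper is about the choice of parameters in splitting iterations for the saddle-point problem

$$Ax\equiv\begin{bmatrix}B&E\\-E^*&0\end{bmatrix}\begin{bmatrix}y\\z\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}\equiv b.\tag{1}$$

Here $B\in\mathbb C^{p\times p}$ is Hermitian positive definite with spectrum in $[\eta_{\min},\eta_{\max}]$, and $E\in\mathbb C^{p\times q}$ has rank $q<p$. We call $\kappa=\eta_{\max}/\eta_{\min}$ the *contrast*. In porous-media flow, weighted least squares and interior-point methods, $B$ is often diagonal and $\kappa$ is very large.

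The HSS iteration of Bai, Golub and Ng [1] was applied to (1) by Benzi and Golub [2]. Bai and Golub [3] introduced its two-parameter form, the AHSS iteration. These methods separate $B$ from $E$, so that a fast solver for the unweighted matrix $E^*E$ can serve for the weighted problem. Optimal parameters for $B=I$ were studied in [3, 4].

Bai [5] treated general $B$ by letting the Rayleigh quotients of $B$ and $E^*E$ vary independently. His quasi-optimal parameter satisfies $\alpha\geqslant\sqrt{\eta_{\min}\eta_{\max}}$, and his convergence factor is $1-O(\kappa^{-1/2})$. This leaves two questions. Is a power of the contrast the unavoidable price of separating $B$ from $E$? And are the extreme eigenvalues of $B$ really what determines a good parameter?

We answer both questions in the negative for Darcy flow with independent random resistances. The analysis goes through the projector

$$P=E(E^*B^{-1}E)^{-1}E^*B^{-1}.\tag{2}$$

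Theorem 3.1 gives, for every problem (1), a contracting cycle of damped AHSS steps whose length depends on $\|P\|$ and $\log\kappa$. In general $\|P\|$ can be of order $\sqrt\kappa$. Our main result, Theorem 4.2, states that on a periodic grid with identically distributed independent resistances, only the contrast across a window around the percolation threshold contributes a power to $\|P\|$. The rest of the distribution enters through logarithms, however heavy its tails are.

For log-uniform resistances in $[1,\kappa]$, on a $d$-dimensional grid of side $N\geqslant\kappa^3$ with $\log N=O(\log\kappa)$, the following counts hold with probability tending to one.

| Method | Number of steps |
|---|---|
| Stationary AHSS, any $\alpha,\beta$, with or without damping | at least $\kappa^{1/2-o(1)}$ per digit, asymptotically |
| AHSS-preconditioned GMRES, any fixed $\alpha$, $\beta=0$ | at least $\kappa^{1/6-o(1)}$ to reduce the worst residual by the factor $\kappa^{-1/3}$ |
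| Damped AHSS, cyclic $\alpha$, $\beta=0$, $d\geqslant3$ | at most $\kappa^{o(1)}$ per cycle |
| Damped AHSS, cyclic $\alpha$, $\beta=0$, $d=2$ | at most $(\log\kappa)^{O(1)}$ per cycle |

Several lines of earlier work are close to ours. For $\beta=0$, the undamped iteration is essentially the scheme of Eyre and Milton [6], whose bound is also of order $\sqrt\kappa$. The damped one is Spingarn's form [7] of Douglas–Rachford splitting. Zhang and White [8] observed $O(\kappa^{1/4})$ steps for a related GMRES-accelerated method and justified this under additional assumptions. Lorenz and Tran-Dinh [9] proved convergence for parameters with summable increments, and Schneider [10] studied adaptive parameters for composites.

Geometric parameter cycles go back to Peaceman and Rachford [11], whose analysis needs commuting matrices. Pearcy [12] and Widlund [13] treated some noncommuting cases. Stewart [14] and Todd [15] proved that, for fixed $E$, the projector (2) is bounded over all positive diagonal $B$. On a grid, that supremum grows like a power of $N$.

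The idea that strongly disordered conduction is governed by the percolation threshold is due to Ambegaokar, Halperin and Langer [16]. Extension operators were used in [17] to analyze FFT-based solvers for materials with pores. Gu [18] gave a fast solver on supercritical clusters whose conductances have bounded contrast.

Weighted graph Laplacians can also be solved in nearly linear time with preconditioners built from the weights [19]. Our question is what the choice of parameters alone can achieve, when the only global operation is a constant-coefficient solve. We know of no earlier bound for such methods in these media that grows more slowly than every power of the contrast.

Section 2 describes the iteration, and Section 3 constructs the cycle. Section 4 estimates the projector. Section 5 treats fixed parameters, and Section 6 contains concluding remarks. Three auxiliary lemmas are proved in Appendix A.

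We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_X^2=v^*Xv$. The solution of (1) is $(y_\star,z_\star)$. The letters $C$ and $c$ denote positive constants that depend at most on the space dimension $d$.

## 2. THE DAMPED AHSS ITERATION METHOD

Put $H=\operatorname{diag}(B,0)$, $S=A-H$ and $\Lambda=\operatorname{diag}(\alpha I,\beta I)$. The AHSS iteration is

$$(\Lambda+H)x^{(k+1/2)}=(\Lambda-S)x^{(k)}+b,\qquad(\Lambda+S)x^{(k+1)}=(\Lambda-H)x^{(k+1/2)}+b.\tag{3}$$

It converges for all $\alpha,\beta>0$; see [5, Theorem 2.1]. It is the case $\omega=1$ of

$$x^{(k+1)}=x^{(k)}+\omega M(\alpha,\beta)^{-1}(b-Ax^{(k)}),\qquad M(\alpha,\beta)=\frac12\begin{bmatrix}\alpha I+B&\frac1\alpha(\alpha I+B)E\\-E^*&\beta I\end{bmatrix}.\tag{4}$$

The matrix $M(\alpha,0)$ is still nonsingular. The choice $\omega=1/2$, $\beta=0$ gives the following step.

**The damped AHSS step.** Let $(y,z)$ and $\alpha>0$ be given.

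*Step 1.* Solve $(\alpha I+B)s=f-By-Ez$.

*Step 2.* Solve $E^*E\hat z=E^*(y+s)+g$, and replace $(y,z)$ by $(y+s-E\hat z,\ z+\alpha\hat z)$.

The matrix in Step 2 does not depend on $\alpha$. For diagonal $B$, changing $\alpha$ therefore requires no new factorization. After one step the constraint $-E^*y=g$ holds exactly, so in Sections 2–4 we assume that it holds initially.

Partition vectors and matrices according to $\mathbb C^p=V\oplus W$, where $V=\ker E^*$ and $W=\operatorname{range}E$. In terms of the resulting blocks $B_{ij}$ of $B$, define

$$G=B_{21}B_{11}^{-1},\qquad\Sigma=B_{22}-B_{21}B_{11}^{-1}B_{12}.$$

Then $\Sigma^{-1}$ is the compression of $B^{-1}$ to $W$. Hence both $B_{11}$ and $\Sigma$ have their spectra in $[\eta_{\min},\eta_{\max}]$. Since $P$ projects onto $W$ along $BV$,

$$P=\begin{bmatrix}0&0\\-G&I\end{bmatrix},\qquad\|P\|^2=1+\|G\|^2.\tag{5}$$

We represent the error of an iterate by $\hat y=y-y_\star\in V$ and $\hat u=E(z-z_\star)\in W$. Its energy norm is

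$$|x-x_\star|_{\rm en}^2=\|\hat y\|_B^2+\|\hat u\|_{B^{-1}}^2=\hat y^*B_{11}\hat y+\hat u^*\Sigma^{-1}\hat u.$$

**Lemma 2.1**
Let $w$ and $w^+$ be the values of $\sqrt\alpha\,\hat y+\hat u/\sqrt\alpha$ before and after a damped step with parameter $\alpha$, and put $v=w-w^+$. Then

$$w^+=(\mathcal D+\mathcal S)v,\qquad\mathcal D=\begin{bmatrix}\mathcal D_1&0\\0&\mathcal D_2\end{bmatrix}=\begin{bmatrix}\alpha B_{11}^{-1}&0\\0&\Sigma/\alpha\end{bmatrix},\qquad\mathcal S=\begin{bmatrix}0&G^*\\-G&0\end{bmatrix}.\tag{6}$$

In particular, every eigenvalue of $I+\mathcal D+\mathcal S$ is an eigenvalue of $2A^{-1}M(\alpha,0)$.

*Proof*
Step 2 gives $v=-\sqrt\alpha\,s$. Step 1 therefore reads $(\alpha I+B)v=Bw_1+\alpha w_2$. Its two block rows are

$$B_{11}w_1^+=\alpha v_1+B_{12}v_2,\qquad\alpha w_2^+=B_{22}v_2-B_{21}w_1^+.$$

Solving the first and substituting into the second gives (6). On the invariant subspace of errors with $\hat y\in V$, the matrix $\frac12M(\alpha,0)^{-1}A$ acts as $w\mapsto v=(I+\mathcal D+\mathcal S)^{-1}w$. This proves the last assertion. □

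The coupling between $V$ and $W$ is thus carried by a skew-Hermitian matrix that is independent of $\alpha$ and has norm less than $\|P\|$.

## 3. THE CYCLIC ITERATION PARAMETERS

In this section $B$ and $E$ are arbitrary matrices as in (1). For any number $\gamma\geqslant\|P\|$, set

$$h=\frac1{30\gamma^2},\qquad J=\left\lceil\frac{\log(256\gamma^4\kappa)}{\log(1+h)}\right\rceil,\qquad\alpha_j=\frac{16\gamma^2\eta_{\max}}{(1+h)^j}.\tag{7}$$

A *cycle* consists of damped steps with the parameters

$$\alpha_0,\alpha_1,\ldots,\alpha_J,\ \alpha_J,\ldots,\alpha_1,\alpha_0.$$

It has $2J+2=O(\gamma^2\log(2\gamma\kappa))$ steps.

**Theorem 3.1**
For the problem (1) and any $\gamma\geqslant\|P\|$, each cycle multiplies a fixed norm of the error by at most $2/3$. The iterate $x_\nu$ obtained after $\nu$ cycles satisfies

$$|x_\nu-x_\star|_{\rm en}\leqslant14\gamma^2\sqrt\kappa\,(2/3)^\nu\,|x_0-x_\star|_{\rm en}.\tag{8}$$

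*Proof*
Put $\lambda=8\gamma^2$. We use the weights $(\lambda_1,\lambda_2)=(\lambda,2\lambda)$ while $\alpha$ descends, and $(2\lambda,\lambda)$ while it ascends. Let $\Omega=\operatorname{diag}(\Omega_1,\Omega_2)$ with $\Omega_i=(I+\mathcal D_i/\lambda_i)^{-1}$, and define

$$\mathcal E(w)=w^*\Omega w=\hat y^*\big(\alpha^{-1}I+(\lambda_1B_{11})^{-1}\big)^{-1}\hat y+\hat u^*\big(\alpha I+\Sigma/\lambda_2\big)^{-1}\hat u.\tag{9}$$

The matrices $\Omega$ and $\mathcal D$ commute, and

$$0\prec\Omega\preceq I,\qquad\Omega(I+\mathcal D)\succeq I,\qquad I-\Omega\preceq\Omega\mathcal D/\lambda,\qquad\Omega\mathcal D\preceq2\lambda I.$$

*(a) One step.* Put $\Delta=v^*\Omega(I+\mathcal D)v$, so that $\Delta\geqslant\|v\|^2$. Because $\mathcal S$ is skew-Hermitian, (6) gives

$$\mathcal E(w)-\mathcal E(w^+)=\Delta+v^*\Omega\mathcal Dv-2\operatorname{Re}\big(v^*(I-\Omega)\mathcal Sv\big).$$

We have $\|(I-\Omega)v\|^2\leqslant v^*\Omega\mathcal Dv/\lambda$. The modulus of the last term is therefore at most $v^*\Omega\mathcal Dv+\gamma^2\|v\|^2/\lambda$, and

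$$\mathcal E(w^+)+\tfrac78\Delta\leqslant\mathcal E(w).\tag{10}$$

Moreover,

$$\|\Omega w^+\|\leqslant\|\Omega\mathcal Dv\|+\gamma\|v\|\leqslant(\sqrt{2\lambda}+\gamma)\sqrt\Delta=5\gamma\sqrt\Delta.\tag{11}$$

*(b) Changing the parameter.* Keep $\hat y$ and $\hat u$ fixed. The first term in (9) is increasing and concave in $\alpha$, and its derivative with respect to $\log\alpha$ is $\|\Omega_1w_1\|^2$. The second term is increasing and concave in $1/\alpha$, and its derivative with respect to $\log(1/\alpha)$ is $\|\Omega_2w_2\|^2$.

Multiplying or dividing $\alpha$ by $1+h$ after a step therefore increases (9) by at most $h\|\Omega w^+\|^2$. By (11), this is at most $\frac56\Delta$. In view of (10), the function $\mathcal E$ does not increase from the start of one step to the start of the next within either half of the cycle.

*(c) The turning points.* Consider the last descending step. Here $\alpha\leqslant\eta_{\min}/(2\lambda)$, so $\|\mathcal D_1\|\leqslant1/16$ and $\mathcal D_2\succeq2\lambda I$. It follows that $\Omega_2\mathcal D_2\succeq\lambda I$, and hence $\|v_2\|^2\leqslant\Delta/\lambda$. By (6),

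$$\|w_1^+\|\leqslant\big(\tfrac1{16}+\tfrac1{\sqrt8}\big)\sqrt\Delta\leqslant\tfrac12\sqrt\Delta.$$

The inequality $\mathcal D_2\succeq2\lambda I$ also implies

$$(I+\mathcal D_2/\lambda)^{-1}\preceq\tfrac23\,(I+\mathcal D_2/(2\lambda))^{-1}.$$

Let $\mathcal E'$ be the function (9) with the weights exchanged. Using (10), we obtain

$$\mathcal E'(w^+)\leqslant\tfrac14\Delta+\tfrac23\mathcal E(w^+)\leqslant\tfrac23\mathcal E(w).$$

At the last ascending step $\alpha=2\lambda\eta_{\max}$, and the same argument applies with the two blocks interchanged.

A full cycle returns to $\alpha_0$ and to the original weights, and multiplies $\mathcal E$ by at most $4/9$. At this parameter and these weights,

$$(3\lambda\kappa)^{-1}|x-x_\star|_{\rm en}^2\leqslant\mathcal E\leqslant\lambda|x-x_\star|_{\rm en}^2.$$

Since $\sqrt3\lambda\leqslant14\gamma^2$, (8) follows. □

The iteration matrix of a cycle has spectral radius at most $2/3$. By continuity, this radius stays below $3/4$ for all sufficiently small positive $\beta$.

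If $E$ is fixed and $B$ ranges over the positive diagonal matrices, as in an interior-point method for linear programming, then one value of $\gamma$ serves for all $B$ by [14, 15]. In that case the cycle length is $O(\log(2\kappa))$, with a constant depending on $E$.

## 4. PROPERTIES OF THE WEIGHTED PROJECTORS

We now turn to Darcy's equations on the periodic grid $(\mathbb Z/N\mathbb Z)^d$, with $d\geqslant2$ and $N\geqslant3$. The flux $y$ is defined on the $p=dN^d$ edges, which are oriented in the positive coordinate directions. The pressure is defined on the vertices.

Let $\nabla$ be the difference operator from vertices to edges, and let $E$ be $\nabla$ with one column deleted. Then $W=\operatorname{range}\nabla$. The matrix $B=\operatorname{diag}(\eta_e)$ contains the resistances. A damped step costs one diagonal solve and one FFT Poisson solve. The matrix $P$ is the orthogonal projector onto $W$ in the inner product defined by $B^{-1}$.

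Distances are measured in the periodic maximum norm, and $Q_r(i)$ is the box of radius $r$ about the vertex $i$. An edge is *$t$-open* if $\eta_e\leqslant t$. A *$t$-cluster* is a connected component of the graph formed by all vertices and the $t$-open edges.

Fix $0<t_-<t_+$ and an integer $\ell$ with $1\leqslant\ell\leqslant N/100$. A cluster is *large* if its diameter is at least $16\ell$. We use three conditions.

**(H1)** No $t_-$-cluster is large.

**(H2)** Every vertex is within distance $\ell$ of a large $t_+$-cluster.

**(H3)** Let $t=2^kt_+$ with $0\leqslant k\leqslant\ell$. If two vertices $i$ and $j$ lie in large $t$-clusters and have distance at most $3\ell$, then a $t$-open path in $Q_{5\ell}(i)$ joins them.

The next theorem is deterministic.

**Theorem 4.1**
If the resistances satisfy (H1)–(H3) with $\ell\geqslant\log_2\kappa$, then

$$\|P\|\leqslant C\,\ell^{d(d+4)}\sqrt{t_+/t_-}.$$

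*Proof*
Let $f$ be a real vector on the edges. We treat the small, intermediate and large resistances in turn.

*(a) Small resistances.* On each $t_-$-cluster, let $\phi_1$ minimize $\sum\eta_e^{-1}|\nabla_e\phi_1-f_e|^2$, where the sum is over the $t_-$-open edges of that cluster. Normalize $\phi_1$ to vanish at one vertex of each cluster.

By Lemma A1, $|\phi_1(i)|$ is at most the sum of $|f_e|$ over the cluster of $i$. By (H1), each cluster has at most $C\ell^d$ vertices and edges. Hence $f_1=f-\nabla\phi_1$ satisfies

$$\|\nabla\phi_1\|+\|f_1\|\leqslant C\ell^d\|f\|.\tag{12}$$

By the normal equations, the restriction of $f_1$ to the $t_-$-open edges is $B^{-1}$-orthogonal to every gradient. Let $f_2$ be the restriction of $f_1$ to the other edges, and write $Pf_2=\nabla\phi_2$. Then $Pf=\nabla\phi_1+\nabla\phi_2$.

*(b) Intermediate resistances.* Since $P$ does not increase the $B^{-1}$-norm,

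$$\sum_{\eta_e\leqslant t_+}|\nabla_e\phi_2|^2\leqslant t_+\|f_2\|_{B^{-1}}^2\leqslant\frac{t_+}{t_-}\|f_1\|^2.\tag{13}$$

Let $\mathcal O$ be the union of the large $t_+$-clusters, and let $o(i)$ be a vertex of $\mathcal O$ nearest to $i$. If $i$ and $j$ are neighbors, then $o(i)$ and $o(j)$ have distance at most $3\ell$ by (H2). By (H3), a simple $t_+$-open path in $Q_{6\ell}(i)$ joins them.

Each such path has at most $C\ell^d$ edges, and each edge lies on at most $C\ell^d$ of these paths. The Cauchy–Schwarz inequality therefore gives, for every function $\phi$ on the vertices,

$$\|\nabla(\phi\circ o)\|^2\leqslant C\ell^{2d}\sum_{\eta_e\leqslant t_+}|\nabla_e\phi|^2.\tag{14}$$

For $\phi_3=\phi_2\circ o$, the estimates (12)–(14) yield

$$\|\nabla\phi_3\|\leqslant C\ell^{2d}\sqrt{t_+/t_-}\,\|f\|.$$

*(c) Large resistances.* Let $P_0$ be the $B^{-1}$-orthogonal projector onto the gradients of functions that vanish on $\mathcal O$. The function $\phi_2-\phi_3$ vanishes on $\mathcal O$, and $P_0P=P_0$. Consequently

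$$Pf=\nabla\phi_1+\nabla\phi_3+P_0(f_2-\nabla\phi_3).$$

Lemma A2 gives $\|P_0\|\leqslant C\ell^{d(d+2)}$, which completes the proof. □

Let $p_c$ be the critical probability of bond percolation on $\mathbb Z^d$. It equals $1/2$ for $d=2$ and lies in $(0,1/2)$ for $d\geqslant3$; see [20].

**Theorem 4.2**
Let the resistances be independent positive random variables with a common distribution function $F$. Choose $0<t_-<t_+$ with

$$F(t_-)<p_c<F(t_+).$$

There is a number $\xi$, depending only on $d$, $F(t_-)$ and $F(t_+)$, such that with probability at least $1-1/N$,

$$\|P\|\leqslant\gamma:=\min\Big\{p,\ C\sqrt{t_+/t_-}\,\big(\xi\log(N\kappa)\big)^{d(d+4)}\Big\}.\tag{15}$$

On this event, the cycle (7) has at most

$$C\,\frac{t_+}{t_-}\,\big(\xi\log(N\kappa)\big)^{2d(d+4)+1}$$

steps. For every right-hand side, $C\log(N\kappa/\tau)$ cycles reduce the energy norm of the error by the factor $\tau\in(0,1)$.

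For $d=2$ one may take $\xi\leqslant C\delta^{-a}$, where $\delta=\min_\pm|F(t_\pm)-\frac12|$ and $a$ is an absolute constant.

*Proof*
By Lemma A1, all entries of $P$ have modulus at most one, so $\|P\|\leqslant p$.

Take $\xi\geqslant8$ from Lemma A3 and put $\ell=\lceil\xi\log(N\kappa)\rceil$. Then $\ell\geqslant\log_2\kappa$. If $\ell>N/100$, then $p\leqslant C\ell^d$, and (15) holds. Otherwise (H1)–(H3) hold on the event of Lemma A3, and Theorem 4.1 gives (15). That event covers all admissible $\ell$ at once, so $\kappa$ may depend on the realization.

The counts follow from Theorem 3.1, because $\log(2\gamma\kappa)\leqslant C\log(N\kappa)$. □

Every distribution on $(0,\infty)$ admits such $t_\pm$, and no moment condition is needed. The theorem also covers distributions that spread out.

**Corollary 4.1**
Let $\eta_e=\exp(\sigma X_e)$ with $\sigma\geqslant1$, where the $X_e$ are independent copies of a random variable $X$. Assume that $X$ has a density that is continuous and positive at a point $x_c$ with $\Pr(X\leqslant x_c)=p_c$. With probability at least $1-1/N$, Theorem 3.1 applies with a cycle of length at most

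(i) $C_1\big(\sigma\log(N\kappa)\big)^{C}$, if $d=2$;

(ii) $C_2\,e^{\varepsilon\sigma}\big(\log(N\kappa)\big)^{C}$, for any fixed $\varepsilon>0$, if $d\geqslant3$.

Here $C_1$ depends only on the law of $X$, and $C_2$ only on this law, $d$ and $\varepsilon$.

*Proof*
For (i), take $t_\pm=\exp(\sigma x_c\pm1)$. Then $t_+/t_-=e^2$, and $\delta$ is at least a constant multiple of $1/\sigma$. For (ii), take $t_\pm=\exp(\sigma(x_c\pm\varepsilon/2))$. Then $F(t_\pm)$, and hence $\xi$, do not depend on $\sigma$. □

For log-normal media, one may take $\log\kappa=O(\sigma\sqrt{\log N})$ with high probability. In the plane, the number of Poisson solves is then polynomial in $\sigma$, $\log N$ and $\log(1/\tau)$. The quasi-optimal bound is exponential in $\sigma\sqrt{\log N}$.

## 5. THE FIXED ITERATION PARAMETERS

This section compares the cycle with fixed parameters on the same matrices. We use the log-uniform model

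$$\eta_e=\kappa^{U_e},\qquad N\geqslant\kappa^3,\qquad\log N=O(\log\kappa),\qquad\kappa\to\infty,\tag{16}$$

where the $U_e$ are independent and uniform on $[0,1]$. We take $\eta_{\min}=1$ and $\eta_{\max}=\kappa$. Terms $o(1)$ tend to zero in probability.

Choosing $t_\pm=\kappa^{p_c\pm\varepsilon}$ in Theorem 4.2, with $\varepsilon$ arbitrarily small, shows that

$$\|P\|=\kappa^{o(1)}.\tag{17}$$

The last two rows of the table in Section 1 follow from Corollary 4.1 with $\sigma=\log\kappa$. The next theorem gives the first two.

**Theorem 5.1**
In the model (16), fix $0<\varepsilon<1/6$. With probability tending to one, both of the following statements hold.

(i) For all $\alpha>0$, $\beta\geqslant0$ and $0<\omega\leqslant1$, the spectral radius of the iteration (4) satisfies

$$\rho\big(I-\omega M(\alpha,\beta)^{-1}A\big)\geqslant1-C(\log\kappa)^{d+2}\kappa^{-1/2}.$$

(ii) For every $\alpha>0$ there is a unit vector $r$ such that

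$$\|\pi(M(\alpha,0)^{-1}A)\,r\|>\kappa^{-1/3}$$

for all polynomials $\pi$ with $\pi(0)=1$ and degree less than $\kappa^{1/6-\varepsilon}$.

*Proof*
The circulation around a unit square belongs to $V$ and is supported on four edges. The gradient of the indicator of a vertex belongs to $W$ and is supported on the $2d$ edges of a *star*. Fix at least $cN^d$ edge-disjoint squares and at least $cN^d$ edge-disjoint stars.

(i) Put $\widehat S=E^*B^{-1}E$. The diagonal blocks of $A^{-1}$ are $\operatorname{diag}(B_{11}^{-1},0)$ and $\widehat S^{-1}$, and its lower left block is $\widehat S^{-1}E^*B^{-1}$. Also $E\widehat S^{-1}E^*=PB=\operatorname{diag}(0,\Sigma)$. Hence

$$\operatorname{tr}(2A^{-1}M)=p+q+\alpha\operatorname{tr}B_{11}^{-1}+\alpha^{-1}\operatorname{tr}\Sigma+\beta\operatorname{tr}\widehat S^{-1}\geqslant2\big(\operatorname{tr}B_{11}^{-1}\cdot\operatorname{tr}\Sigma\big)^{1/2}.$$

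By Chebyshev's inequality, with probability tending to one, at least $cN^d(\log\kappa)^{-4}$ of the squares have all resistances at most $2$. Likewise, at least $cN^d(\log\kappa)^{-2d}$ of the stars have all resistances at least $\kappa/2$.

For a positive definite matrix $Y$ and orthonormal vectors $v_i$, we have $\operatorname{tr}Y^{-1}\geqslant\sum_i(v_i^*Yv_i)^{-1}$. Applying this to $B_{11}$ and to $\Sigma^{-1}$ gives

$$\operatorname{tr}B_{11}^{-1}\geqslant cN^d(\log\kappa)^{-4},\qquad\operatorname{tr}\Sigma\geqslant c\kappa N^d(\log\kappa)^{-2d}.$$

Thus $2A^{-1}M$ has an eigenvalue $\zeta$ with $|\zeta|\geqslant c\sqrt\kappa(\log\kappa)^{-d-2}$. The number $1-2\omega/\zeta$ is an eigenvalue of the iteration matrix, and (i) follows.

(ii) Divide $[0,\log\kappa]$ into $\lceil\kappa\log\kappa\rceil$ equal intervals. A given square or star has all its values $\log\eta_e$ in a given interval with probability at least $(2\kappa\log\kappa)^{-2d}$. Since $N^d\geqslant\kappa^{3d}$, with probability tending to one every interval has such a square and such a star.

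These provide approximate eigenvectors of the Hermitian matrices $B_{11}$ and $\Sigma^{-1}$. It follows that, for every $t\in[1,\kappa]$, both $B_{11}$ and $\Sigma$ have an eigenvalue $t(1+O(1/\kappa))$. Put $R=\max\{\alpha,\kappa/\alpha\}\geqslant\sqrt\kappa$ and $m=\lceil\kappa^{1/6-\varepsilon}\rceil$. Then $\mathcal D$ has eigenvalues $Rj^{-2}(1+O(1/\kappa))$ for $j=1,\ldots,m$.

We use Kahan's theorem [21]: if $Y$ is Hermitian of order $p$ and $Z$ is arbitrary, the eigenvalues of $Y$ and $Y+Z$ can be paired at distances at most $C\log(2p)\|Z\|$. Together with Lemma 2.1, (5) and (17), it gives eigenvalues $\zeta_j$ of $2A^{-1}M(\alpha,0)$ with

$$|\zeta_j/R-j^{-2}|\leqslant\vartheta:=\kappa^{-1/2+\varepsilon},\qquad j=1,\ldots,m,$$

uniformly in $\alpha$. Since $|i^{-2}-j^{-2}|\geqslant2|i-j|/m^3$ and $\vartheta m^3\to0$, these eigenvalues are distinct.

For a polynomial $\pi$ of degree less than $m$, Lagrange interpolation gives

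$$1=\pi(0)=\sum_{j=1}^m\pi(2/\zeta_j)\prod_{i\ne j}\frac{\zeta_j}{\zeta_j-\zeta_i}.$$

If the $\zeta_j$ were exactly $Rj^{-2}$, the $j$th product would have modulus

$$\frac{2(m!)^2}{(m-j)!\,(m+j)!}\leqslant2.$$

The perturbations change it by a factor $\exp(O(\vartheta m^3\log m))$, which tends to one. Hence $|\pi(2/\zeta_j)|\geqslant1/(4m)$ for some $j$.

Let $l_j$ be unit left eigenvectors of $M(\alpha,0)^{-1}A$ for the eigenvalues $2/\zeta_j$. For a uniformly distributed unit vector $r$ in their complex span, each event $|l_j^*r|<1/(2m)$ has probability at most $1/(4m)$. Some $r$ therefore avoids all these events. For this $r$ and every admissible $\pi$,

$$\|\pi(M(\alpha,0)^{-1}A)r\|\geqslant\frac1{8m^2}>\kappa^{-1/3}$$

once $\kappa$ is large. □

The slow modes in this proof need not carry much of the energy of a particular solution. We therefore also ask which fixed parameter is best for the standard problem of computing an effective permeability. There $g=0$, and $f$ equals one on the edges in the first coordinate direction and zero on the others.

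Start the original iteration (3) from zero, and define its accumulated relative energy error by

$$\mathcal J(\alpha,\beta)=\sum_{k\geqslant0}\frac{\|y^{(k+1/2)}-y_\star\|_B^2}{\|y_\star\|_B^2}.$$

At most $\mathcal J/\tau^2$ of the half-step iterates have relative energy error greater than $\tau$.

**Theorem 5.2**
In the model (16), with the right-hand side just described, the minimizer of $\mathcal J(\cdot,\beta)$ is independent of $\beta>0$ and equals

$$\alpha_\star=\frac{\|Ez_\star\|}{\|y_\star\|}=\kappa^{\,p_c+o(1)}.$$

Moreover, uniformly in $\alpha>0$,

$$\inf_{\beta>0}\mathcal J(\alpha,\beta)=\kappa^{o(1)}\left(\frac{\alpha}{\kappa^{p_c}}+\frac{\kappa^{p_c}}{\alpha}\right).$$

*Proof*
For every vector $x$,

$$\|(\Lambda\pm S)x\|_{\Lambda^{-1}}^2=\|x\|_\Lambda^2+\|Sx\|_{\Lambda^{-1}}^2,\qquad\|(\Lambda+H)x\|_{\Lambda^{-1}}^2-\|(\Lambda-H)x\|_{\Lambda^{-1}}^2=4x^*Hx.$$

Apply these identities to the errors in (3) and sum over $k$. The iteration converges and $E^*y_\star=0$, so

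$$\mathcal J(\alpha,\beta)=\frac{\alpha\|y_\star\|^2+\alpha^{-1}\|Ez_\star\|^2+\beta\|z_\star\|^2}{4\mathcal Q},\qquad\mathcal Q=\|y_\star\|_B^2.$$

It therefore suffices to prove that

$$\mathcal Q=\kappa^{-p_c+o(1)}\|f\|^2,\qquad\|y_\star\|=\kappa^{-p_c+o(1)}\|f\|,\qquad\|Ez_\star\|=\kappa^{o(1)}\|f\|.\tag{18}$$

From (1) we have $Ez_\star=Pf$, $y_\star=B^{-1}(I-P)f$ and

$$\mathcal Q=f^*y_\star=\min_\phi\|f-\nabla\phi\|_{B^{-1}}^2.$$

Take $t_\pm=\kappa^{p_c\pm\varepsilon}$ with $\varepsilon>0$ small. By Lemma A3, (H1)–(H3) hold with $\ell=O(\log\kappa)$, with probability tending to one.

*The energy.* On a box that does not wrap around the grid, $f$ is the gradient of the first coordinate $i_1$. By (H1), the vector $f_1$ in (12) therefore vanishes on all $t_-$-open edges. Hence

$$\mathcal Q\leqslant\|f_1\|_{B^{-1}}^2\leqslant C\ell^{2d}\|f\|^2/t_-.$$

The proof of (14) is local, so it also applies to the multivalued function $\Phi(i)=i_1-\phi(i)$. We have $\nabla(\Phi\circ o)=f-\nabla\tilde\phi$ for a periodic function $\tilde\phi$, and $f$ is orthogonal to all gradients of periodic functions. Taking the minimizing $\phi$ gives

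$$\|f\|^2\leqslant\|f-\nabla\tilde\phi\|^2\leqslant C\ell^{2d}t_+\mathcal Q.$$

As $\varepsilon$ is arbitrary, the first relation in (18) follows.

*The flux.* We have $\|y_\star\|\geqslant\mathcal Q/\|f\|$. On the other hand, $B^{-1}P=P^*B^{-1}$ gives $y_\star=(I-P^*)B^{-1}f_1$. Hence $\|y_\star\|\leqslant(1+\|P\|)\|f_1\|/t_-$. With (12) and (17), this proves the second relation.

*The pressure gradient.* The upper bound on $\|Pf\|$ follows from (17). For the lower bound, consider the edges with $\eta_e\leqslant\kappa^{p_c/2}$. On these edges, $f$ has squared norm $(p_c/2+o(1))\|f\|^2$, whereas $f-Pf$ has squared norm at most $\kappa^{p_c/2}\mathcal Q=o(\|f\|^2)$. Thus $\|Pf\|\geqslant c\|f\|$ with probability tending to one. □

Ratios of primal and dual norms such as $\alpha_\star$ have been proposed as step sizes before [9, 22]. The new point is that this ratio is located by the percolation threshold. For $d\geqslant3$, every $\alpha\geqslant\sqrt\kappa$, and in particular the quasi-optimal parameter of [5], makes $\mathcal J$ at least $\kappa^{1/2-p_c-o(1)}$. The choice $\alpha=\kappa^{p_c}$, with $\beta$ small enough, makes it $\kappa^{o(1)}$.

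## 6. CONCLUSION

For the damped AHSS iteration with $\beta=0$, a slowly varying cycle of parameters converges at a rate governed by the weighted projector and the logarithm of the contrast. On periodic grids with independent, identically distributed resistances, that projector is controlled by the distribution near the percolation threshold. In the log-uniform model (16), the cycle removes every power of $\kappa$ from the iteration count. No stationary choice of parameters does so, and neither does GMRES with a fixed preconditioner $M(\alpha,0)$.

The logarithmic exponents in Section 4 are large and have not been optimized. The comparisons are therefore asymptotic, and we have not tested the method numerically. For $d\geqslant3$, a bound polynomial in $\sigma$ would follow from polynomial near-critical bounds on the percolation constants in Lemma A3, which we do not have. Nonzero $(2,2)$-blocks and correlated media remain to be studied. For correlated media, Theorem 4.1 reduces the task to verifying (H1)–(H3).

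## APPENDIX A

The first lemma is a classical fact about electrical networks.

**Lemma A1**
On a finite connected graph with positive resistances, let $\phi$ minimize $\sum_e\eta_e^{-1}|\nabla_e\phi-f_e|^2$ among the functions that vanish on a given nonempty set of vertices. Then $|\phi(i)-\phi(j)|\leqslant\sum_e|f_e|$ for all vertices $i$ and $j$.

*Proof*
Contract the given set to one vertex. Adding a constant to $\phi$ does not change the sum, so the constraint may now be dropped. By linearity, we may take $f$ to be the indicator of one edge $e$. If $e$ has become a loop, then $\phi$ is constant.

Otherwise $\phi$ is harmonic away from the endpoints of $e$. By the maximum principle, its oscillation is $|\nabla_e\phi|$. The number $\nabla_e\phi$ is a diagonal entry of a matrix that is diagonally similar to an orthogonal projector, so it lies in $[0,1]$. □

The next proof uses exponential weights in the manner of Agmon. The weights are chosen to be constant on the small clusters of all levels, which keeps the decay rate independent of the contrast.

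**Lemma A2**
Assume (H2), (H3) and $\ell\geqslant\log_2\kappa$. Then the projector $P_0$ in the proof of Theorem 4.1 satisfies $\|P_0\|\leqslant C\ell^{d(d+2)}$.

*Proof*
Put $t_k=2^kt_+$ for $0\leqslant k\leqslant\ell$. By (H2), $t_+\geqslant\eta_{\min}$, so every edge is $t_\ell$-open. Any two clusters at these levels are nested or disjoint. Among those that are not large, call the maximal ones *cells*. The cells partition the complement of $\mathcal O$, and each has diameter less than $16\ell$.

Let $\mathcal B$ be the set of edges that join two different cells. For $e=ij\in\mathcal B$, let $k$ be the least index with $\eta_e\leqslant t_k$. The $t_k$-cluster containing $e$ is large, since otherwise $i$ and $j$ would lie in one cell. As $i\notin\mathcal O$, we have $k\geqslant1$, and hence $t_k<2\eta_e$.

By (H2) and (H3), a simple path in $Q_{5\ell}(i)$ with resistances at most $2\eta_e$ joins $i$ to $\mathcal O$. The same is true for $j$. Summing along these paths as in (14), we obtain

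$$\sum_{e=ij\in\mathcal B}\eta_e^{-1}\big(|\psi(i)|^2+|\psi(j)|^2\big)\leqslant C\ell^{2d}\|\nabla\psi\|_{B^{-1}}^2\tag{A1}$$

for every $\psi$ that vanishes on $\mathcal O$.

Fix an edge $e_0$. Write the corresponding column of $P_0$ as $\nabla\psi$, where $\psi$ is real and vanishes on $\mathcal O$. Let $\theta=c\ell^{-d-1}$ with $c$ small. On each cell, put $\varrho=\exp(\theta r)$, where $r$ is the distance from the cell to the nearer endpoint of $e_0$. On $\mathcal O$, put $\varrho=1$. Then $\varrho=1$ at both endpoints of $e_0$, and $\log\varrho$ changes by at most $16\theta\ell$ across any edge of $\mathcal B$.

For every edge $e=ij$,

$$\nabla_e\psi\cdot\nabla_e(\varrho^2\psi)=|\nabla_e(\varrho\psi)|^2-\psi(i)\psi(j)\big(\varrho(i)-\varrho(j)\big)^2.$$

The last term vanishes unless $e\in\mathcal B$. On $\mathcal B$, its modulus is at most

$$C\theta^2\ell^2\big(|(\varrho\psi)(i)|^2+|(\varrho\psi)(j)|^2\big).$$

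Multiply by $\eta_e^{-1}$, sum over the edges, and apply (A1) to $\varrho\psi$. For small enough $c$, this gives

$$\tfrac12\|\nabla(\varrho\psi)\|_{B^{-1}}^2\leqslant(\nabla\psi)^*B^{-1}\nabla(\varrho^2\psi)=\eta_{e_0}^{-1}\nabla_{e_0}\psi\leqslant\eta_{e_0}^{-1}.$$

The equality is the normal equation for $P_0$, and the last inequality follows from Lemma A1. Hence $|\nabla_e(\varrho\psi)|\leqslant\sqrt{2\kappa}$ on every edge. By (H2), $|\varrho\psi|\leqslant d\ell\sqrt{2\kappa}$ at every vertex.

Using $\kappa\leqslant2^\ell$, and Lemma A1 once more, we conclude that

$$|(P_0)_{ee_0}|\leqslant\min\big\{1,\ \exp\big(C\ell-\theta\operatorname{dist}(e,e_0)\big)\big\}.$$

All absolute row and column sums of $P_0$ are therefore at most $C(\ell/\theta)^d=C\ell^{d(d+2)}$. The same bound holds for $\|P_0\|$. □

For the last lemma we need three published results about bond percolation on $\mathbb Z^d$ with parameter $s$. Let $\chi(s)$ be the expected size of the cluster of the origin.

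**(P1)** If $s<p_c$, then $\chi(s)<\infty$, and two vertices at distance $r$ are connected with probability at most $e^{-r/\chi(s)}$ [20, Chapters 5 and 6].

**(P2)** If $d=2$ and $s<1/2$, then $\chi(s)\leqslant C(\frac12-s)^{-a}$ for an absolute constant $a$ [23], [20, Chapter 11].

**(P3)** If $d\geqslant3$ and $s>p_c$, there are an integer $L$ and a number $\delta_0>0$ with the following property. For every $r\geqslant1$, any two vertices of the slab $[-r,r]^{d-1}\times[0,L]$ are connected inside it with probability at least $\delta_0$ [24], [20, Lemma 7.78].

The arguments that follow are standard in percolation theory. We include them because (H3) is needed uniformly over the levels.

**Lemma A3**
Under the assumptions of Theorem 4.2, there is $\xi\geqslant8$, depending only on $d$ and $F(t_\pm)$, with the following property. With probability at least $1-1/N$, (H1)–(H3) hold for every integer $\ell$ with $\xi\log N\leqslant\ell\leqslant N/100$. For $d=2$, one may take $\xi\leqslant C\delta^{-a}$.

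*Proof*
Fix $\ell\leqslant N/100$. We show that each of (H1), (H2), and (H3) at one level fails with probability at most $N^{2d}e^{1-\ell/\xi_0}$, for a suitable $\xi_0\geqslant1$. All events used below take place in boxes that embed in $\mathbb Z^d$.

If (H1) fails, some vertex $i$ is joined to the boundary of $Q_\ell(i)$ by a $t_-$-open path. By (P1), the required bound holds when $\xi_0\geqslant\chi(F(t_-))$.

*The case $d=2$.* The duals of the edges that are not $t_+$-open form a percolation with parameter $1-F(t_+)<1/2$. Take also $\xi_0\geqslant\chi(1-F(t_+))$. By (P1), outside an event of the required probability, this percolation has no path of diameter at least $\ell$.

Planar duality then gives, for every $i$, a $t_+$-open path from $Q_\ell(i)$ to the boundary of $Q_{17\ell}(i)$. This proves (H2). It also gives a $t_+$-open circuit in $Q_{5\ell}(i)$ that surrounds $Q_{3\ell}(i)$. Every vertex of a large cluster is joined to a vertex at distance at least $8\ell$ from it. If it lies in $Q_{3\ell}(i)$, it is therefore joined to the circuit inside $Q_{5\ell}(i)$. This proves (H3) at all levels.

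*The case $d\geqslant3$.* Take $L$ and $\delta_0$ from (P3) for $s=F(t_+)$. By monotonicity, they serve at all higher levels.

There are $\lfloor\ell/(L+1)\rfloor$ disjoint parallel slabs with $r=16\ell$, each having a vertex of $Q_\ell(i)$ on its central axis. Independently, each such vertex is joined to a vertex at distance $16\ell$ with probability at least $\delta_0$. Hence (H2) fails at $i$ with probability at most $(1-\delta_0)^{\lfloor\ell/(L+1)\rfloor}$.

For (H3), fix a level and vertices $i$ and $j\in Q_{3\ell}(i)$. For $r\geqslant3\ell$, let $\mathcal A_r$ be the event that both vertices are joined to the complement of $Q_r(i)$, but are not joined to each other inside $Q_r(i)$. This event depends only on the edges that touch $Q_r(i)$. On $\mathcal A_r$, these edges determine an exit vertex for each of $i$ and $j$ in the shell $Q_{r+L+1}(i)\setminus Q_r(i)$.

The shell is a union of $2d$ slabs, and any two of its vertices can be linked through at most three of them. By (P3) and the Harris inequality, the two exit vertices are connected inside the shell with probability at least $\delta_0^3$. The edges inside the shell are independent of those already examined. Thus

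$$\Pr(\mathcal A_{r+L+1})\leqslant(1-\delta_0^3)\Pr(\mathcal A_r).$$

Failure of (H3) for $i$ and $j$ implies $\mathcal A_r$ for all $3\ell\leqslant r<5\ell$. Its probability is therefore at most $(1-\delta_0^3)^{\lfloor\ell/(L+1)\rfloor}$. Summing over $i$ and $j$ gives the required bounds when $\xi_0\geqslant(L+1)/\delta_0^3$.

Finally, there are at most $N^2$ choices of $\ell$, condition and level. With $\xi=(2d+4)\xi_0$, the total probability of failure is at most $eN^{-2}\leqslant1/N$. The bound on $\xi$ for $d=2$ follows from (P2). □
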